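# On the Limits of Memory for Modeling the Inviscid Burgers Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of under-resolved PDEs are often given a memory of past frames, because discarding Fourier modes makes the dynamics non-Markovian. We ask how far memory can improve on the *best* Markovian model for the inviscid Burgers equation, a standard example of this principle. We study minimax one-step errors, averaged over unit time, for periodic data with bounded mean and slope bounded above. There are $2k$ grid points, the time step is $1/k$, and the observation noise is positive but polynomially small. Under smooth Fourier truncation, an explicit Markovian closure has error $O(k^{-2}\log k)$, while every model with memory has worst-case error $\Omega(k^{-2}/\log^5k)$. Memory therefore gains at most a polylogarithmic factor. Under point sampling of the same solutions, the optimal errors are $\Theta(k^{-1})$ without memory and $\Theta(k^{-3/2})$ with it. In this setting, a polynomial benefit appears with aliasing and disappears without it. For rollouts from one noiseless truncated frame, we also construct a continuous Markovian model whose worst-case error is within a factor of two of any model's.

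## 1 Introduction

A learned solver for a time-dependent PDE usually sees only a coarse version of the solution. Its designer must then decide whether to predict from the latest frame alone or from the whole history.

Buitrago Ruiz et al. (2025) make a case for the history. They exhibit a linear PDE under Fourier truncation in which the Mori–Zwanzig memory term changes the solution by an arbitrarily large factor. They also show that a neural operator with memory outperforms Markovian baselines on coarse grids, including on Burgers' equation. As a rule of thumb for when memory helps, they propose the fraction $\omega_f$ of energy in the modes that a grid of $f$ points cannot resolve.

Two points are left open. First, their theorem compares memory with one particular Markovian model, the Galerkin truncation, and another Markovian model might do much better. Second, their theorem discards the high modes, whereas their experiments sample the solution on a grid, which aliases those modes. The quantity $\omega_f$ is the same in both cases.

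We show that both points matter. For the inviscid Burgers equation in the setting of Section 3, with noise level $k^{-A}\le\sigma\le k^{-2}$ for any fixed $A\ge2$, the minimax one-step errors are as follows.

| Measurement on $2k$ points | Best Markovian model | Best model with memory |
|---|---|---|
| Smooth Fourier truncation | $O(k^{-2}\log k)$ | $\Omega(k^{-2}/\log^5 k)$ |
| Point sampling | $\Theta(k^{-1})$ | $\Theta(k^{-3/2})$ |

The paper makes four contributions.

- We construct a quadratic closure that is exact on an isolated jump. For every inviscid solution in our class, however many shocks it has, its time-integrated flux error is $O(k^{-2}\log k)$. A single shock already gives the Galerkin closure an error of at least order $k^{-1}$ (Theorem 1).
- We prove that *no* use of the noisy history improves the resulting worst-case error by more than $O(\log^6k)$ (Theorem 2).
- We show that under point sampling, memory improves the worst-case error by a factor of order exactly $\sqrt k$ (Theorem 3).
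- For inviscid rollouts from one noiseless truncated frame, we show that memory improves the worst-case error by a factor of at most two (Theorem 4).

## 2 Related Work

The Fourier-truncated Burgers equation is a standard test problem for closures with memory (Bernstein, 2007; Hald & Stinis, 2007; Parish & Duraisamy, 2017; Wei et al., 2026). Zhu et al. (2018) bound the error of particular approximations to the memory term. Closest to our question, Hur et al. (2026) bound the additive gain from memory by the influence of the unresolved modes, under Sobolev and Lipschitz assumptions. That gain vanishes at high resolution, but so do the errors themselves, and their ratio is not controlled. Polemitis et al. (2026) count the memory variables needed to predict cell averages of a linear upwind scheme exactly. We know of no earlier minimax comparison between Markovian and history-dependent closures of the truncated Burgers equation.

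Our closure has terms of the similarity and gradient types used in large-eddy simulation (Bardina et al., 1980; Clark et al., 1979). Adams & Stolz (2002) treat shocks by deconvolution, Oberai et al. (2005) compute the subgrid term of a single Burgers shock, and Das & Moser (2002) fit statistically optimal closures numerically. What we add is a guarantee for arbitrary configurations of shocks, together with a lower bound. The guarantee uses an interaction potential in the spirit of Glimm (1965), written in quantile coordinates (cf. Jourdain & Reygner, 2013). The lower bound matches moments with Chebyshev polynomials, a known device (e.g., Kong & Valiant, 2017).

For point sampling, our predictor is a form of direct insertion from data assimilation (cf. Hayden et al., 2011; Boulanger et al., 2015). The lower bound adapts the square-root phenomenon for tracking drifting concepts (Helmbold & Long, 1994; Barve & Long, 1997).

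The rollout model combines three classical ideas: the reconstruction of Pisarenko (1973), the invariance of piecewise linear solutions (e.g., Lucier, 1986), and the near-optimality of interpolatory algorithms (Micchelli & Rivlin, 1977). Eckhoff (1993) likewise recovers jumps from Fourier data.

## 3 Preliminaries

### 3.1 Burgers' Equation

On $\mathbb T=\mathbb R/2\pi\mathbb Z$ we consider
$$u_t+\tfrac12(u^2)_x=\nu u_{xx},\qquad \nu\ge0 .$$
We write $S_t$ for the solution operator, taking entropy solutions when $\nu=0$. Fourier coefficients are $\hat u(n)=\frac1{2\pi}\int_{\mathbb T}ue^{-\mathrm inx}dx$, and $P_k$ is the projection onto $|n|\le k$.

**Definition 1 (Admissible data).** $\mathcal U$ is the set of functions on $\mathbb T$ with $|\hat u(0)|\le1$ and $u_x\le1$ in the sense of distributions.

These functions may have arbitrarily many downward jumps. They are bounded by $1+2\pi$ and have total variation at most $4\pi$. We take them to be right-continuous. By Oleinik's inequality $u_x\le1/t$, every bounded solution with mean in $[-1,1]$ lies in $\mathcal U$ from time $1$ on.

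We use two standard facts (Dafermos, 2016).

- **(F1)** $S_t$ is an $L^1$ contraction, commutes with translations, and maps $\mathcal U$ into itself. As $\nu\to0$, the viscous solution converges in $L^1$ to the entropy solution.
- **(F2)** If $\nu=0$ and $U$ is a primitive of $u_0$ on $\mathbb R$, then $\min_y\{U(y)+(x-y)^2/2t\}$ is a primitive of $S_tu_0$. In particular, this evolution of primitives commutes with pointwise minima.

### 3.2 Measurements and Predictors

The grid has $f=2k$ points $x_j=jh$, where $h=\pi/k$. Frames are taken at the times $t_i=i/k$ for $0\le i\le k$, so the Courant number is of order one.

Fix an even function $g\in C^\infty(\mathbb R)$ with $g(0)=1$ that is positive on $(-1,1)$ and zero elsewhere.

**Definition 2 (Measurements).** Let $G$ be the Fourier multiplier $g(n/k)$. The $i$-th frame is $y_i=((Gu(t_i))(x_j))_j$ under *smooth Fourier truncation*, and $y_i=(u(t_i,x_j))_j$ under *point sampling*. The model receives $\tilde y_i$, which is $y_i$ plus independent $\mathcal N(0,\sigma^2)$ noise in each entry.

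A clean truncated frame carries exactly the information in $P_{k-1}u$. The function $g$ may equal $1$ on any compact subinterval of $(-1,1)$.

**Definition 3 (Minimax error).** A *Markovian* predictor has the form $\hat y_i=F(\tilde y_{i-1})$. A predictor *with memory* has the form $\hat y_i=F_i(\tilde y_0,\dots,\tilde y_{i-1})$. The maps are arbitrary measurable functions. With $|e|=f^{-1}\sum_j|e_j|$, we write $\mathcal E^{\rm Markov}$ and $\mathcal E^{\rm memory}$ for
$$\inf_{\text{predictors}}\ \sup_{\mathcal D}\ \frac1k\sum_{i=1}^k\mathbb E\,|\hat y_i-y_i| ,$$
where $u_0\sim\mathcal D$ and $\mathcal D$ ranges over translation-invariant distributions on $\mathcal U$.

This is the teacher-forced error, with noisy inputs and clean targets. Translation invariance holds whenever the data have a uniformly random shift.

Throughout, $k$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ depend only on $g$ and, where it appears, $A$. On $\mathbb R$ we write $\hat\chi(\xi)=\int\chi e^{-\mathrm i\xi x}dx$. For a Schwartz function $\chi$, the multiplier $\hat\chi(n/k)$ is convolution with $k\chi(k\,\cdot)$, so it is bounded on $L^1$ and $L^\infty$ uniformly in $k$.

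## 4 Memory Helps Little Under Fourier Truncation: an Explicit Closure

The truncated field $v=Gu$ satisfies $v_t+\frac12\partial_xG(u^2)=\nu v_{xx}$. A Markovian closure must estimate $G(u^2)$ from $v$ alone. We choose one that makes no error on a step function with one jump.

Define $\phi$ and $\psi$ by $\hat\phi=g$ and $\hat\psi(\xi)=g(\xi)g(2\xi)$. Let $\Phi$ and $\Psi$ be their primitives vanishing at $-\infty$, and put
$$d=\Phi(1-\Phi)+(\Phi-\Psi)^2=\Phi-2\Phi\Psi+\Psi^2 .$$
The first expression shows that $d$ is an even Schwartz function. The second shows that $\hat d$ is supported in $[-\frac32,\frac32]$. The transform of $\phi^2$ is $g*g/2\pi$, which is positive on $(-2,2)$. Dividing the two transforms gives a real Schwartz function $\chi$, with $\hat\chi$ supported in $[-\frac32,\frac32]$, such that
$$\chi*\phi^2=d. \tag{1}$$

**Definition 4 (Shock-exact closure).** Let $L$ and $M$ be the multipliers $g(2n/k)$ and $\hat\chi(n/k)$. The closure and its residual are
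$$N(v)=v^2-(v-Lv)^2+M\big[(v_x/k)^2\big],\qquad R(u)=G(u^2)-N(Gu).$$

The residual comes only from pairs of waves that are close together but have not merged. Such pairs cannot persist for long, which gives our first result.

**Theorem 1 (Accuracy of the closure).** *For every $\nu\ge0$ and $u_0\in\mathcal U$,*
$$\int_0^1\|R(S_tu_0)\|_{L^1}\,dt\lesssim(k^{-2}+\nu)\log k .$$

**Theorem 2 (Effect of memory under truncation).** *Consider smooth Fourier truncation.*

*(a) For all $\nu,\sigma\ge0$, we have $\mathcal E^{\rm Markov}\lesssim(k^{-2}+\nu)\log k+\sigma$.*

*(b) If $\nu=0$ and $\sigma\ge k^{-A}$ for a fixed $A\ge2$, then $\mathcal E^{\rm memory}\gtrsim k^{-2}/\log^5k$.*

*In particular, $\mathcal E^{\rm Markov}\lesssim(\log k)^6\,\mathcal E^{\rm memory}$ when $\nu=0$ and $k^{-A}\le\sigma\le k^{-2}$.*

The proofs are in Appendices A and B.

**Remark 1.** The Galerkin model uses the flux $G((P_ku)^2)$. Since $G$ preserves integrals, its $L^1$ error is at least the unresolved energy $\|u-P_ku\|_{L^2}^2$. For the solution $(x-\pi)/(1+t)$ on $[0,2\pi)$, this energy is $\asymp k^{-1}$ for all $t\le1$. Thus the term that Galerkin omits is large, but when $\nu=0$ it is a function of the *current* frame up to $O(k^{-2}\log k)$ on average in time.

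**Remark 2.** The lower bound holds for one explicit distribution, even if the predictor knows it. It therefore applies to every architecture, state size and training set. The theorem compares worst cases, and memory may gain more on a particular distribution.

## 5 Memory Helps Under Point Sampling: a Square-Root Law

A truncated frame reveals where an isolated shock sits inside a grid cell. A point-sampled frame does not, and here the history is valuable.

**Theorem 3 (Effect of memory under point sampling).** *Consider point sampling with $\nu=0$ and $0\le\sigma\le k^{-3/2}$. Then*
$$\mathcal E^{\rm Markov}\asymp k^{-1},\qquad \mathcal E^{\rm memory}\asymp k^{-3/2}.$$
*Both upper bounds hold for every $\nu\ge0$.*

The proof is in Appendix C.

**Remark 3.** One might expect $k$ frames to locate a shock $k$ times more precisely. However, the shock can absorb small waves hidden between grid points, and each absorption displaces it. The predictor must then locate it again, up to about $\sqrt k$ times.

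**Remark 4.** Theorems 2 and 3 concern the same solutions on the same grid, and hence the same values of $\omega_f$. The worst-case benefit of memory is at most polylogarithmic in one case and polynomial in the other. It cannot be read off from the spectrum of the solutions alone.

**Remark 5.** For the root mean squared error, all four rates in the table are multiplied by $\sqrt k$. The upper bounds follow because this error is at most $\sqrt f\,|e|$. The lower bounds are noted in the proofs.

## 6 Rollouts from a Single Frame: a Factor of Two

Buitrago Ruiz et al. (2025) train with teacher forcing but test by rolling out from one frame. In that protocol, the output of any deterministic model, with or without memory, is a function of the first frame. Under sharp truncation, a Markovian model nearly matches all such functions.

**Definition 5 (Sawtooth waves).** $\mathcal S_k$ is the set of functions $v$ on $\mathbb T$ with $v_x=\lambda-\mu$, where $\lambda\ge0$ is a constant and $\mu\ge0$ is a measure supported on at most $k$ points.

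**Theorem 4 (Markovian rollouts).** *Let $\nu=0$. Then $P_k$ maps $\mathcal S_k$ bijectively onto the real trigonometric polynomials of degree at most $k$. If $\mathcal C$ is its inverse, the maps $F_t=P_kS_t\mathcal C$ are continuous and satisfy $F_{s+t}=F_sF_t$. Moreover:*

*(a) $\|\mathcal CF_t(P_ku_0)-S_tu_0\|_{L^1}\lesssim k^{-1}$ for all $u_0\in\mathcal U$ and $t\ge0$.*

*(b) Fix a finite set of times and a norm on trajectories indexed by these times. For every map $\Gamma$ from first frames to trajectories,*
$$\sup_{u_0\in\mathcal U}\big\|(F_t(P_ku_0))_t-(P_kS_tu_0)_t\big\|\le2\sup_{u_0\in\mathcal U}\big\|\Gamma(P_ku_0)-(P_kS_tu_0)_t\big\|.$$

The proof is in Appendix D.

## 7 Conclusion and Future Work

For the inviscid Burgers equation in our setting, the worst-case benefit of memory depends on how the solution is measured. It is of order $\sqrt k$ under point sampling and at most polylogarithmic under smooth truncation. This suggests that comparisons of memory architectures should include a Markovian baseline on anti-aliased data.

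Several questions remain. We do not know whether the factor $\log^6k$ can be replaced by a constant. Our lower bounds are inviscid, and the one for truncation needs nonzero noise. The one-step results use a smooth cutoff and a time step comparable to the grid spacing. The Markovian models of Theorems 2 and 4 are different, and we have not shown that the first is stable in long rollouts. Finally, our arguments rely on the merging of waves and do not cover the Kuramoto–Sivashinsky or Navier–Stokes equations.

## A Bounding the Closure Error

Let $\rho(z)=z(1+kz)^{-4}$ for $z\ge0$. For smooth periodic $u$, define
$$I(u)=\int_0^{2\pi}\!\!\int_{\mathbb R}\rho(|a-b|)\,|u_x(a)|\,|u_x(b)|\,db\,da .$$

*Proof of Theorem 1.* If $\nu>0$ and $u_0$ is smooth with $u_0'<1$, the claim follows from Lemmas 1 and 2 below. Such data are $L^1$-dense in $\mathcal U$, as one sees by mollifying and multiplying by $1-\epsilon$. The map $R$ is bounded and $L^1$-continuous on $\mathcal U$. By (F1) and dominated convergence, the bound extends first to all $u_0\in\mathcal U$ and then to $\nu=0$. ∎

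**Lemma 1.** *For smooth periodic $u$, we have $\|R(u)\|_{L^1}\lesssim I(u)$.*

*Proof.* The bilinear form associated with $R$ is
$$R(u,v)=G(uv)-Gu\,Gv+(Gu-LGu)(Gv-LGv)-k^{-2}M[(Gu)_x(Gv)_x].$$
It is defined for bounded functions on $\mathbb R$, and it vanishes if either argument is constant.

Let $H_a=\mathbf 1_{[a,\infty)}$. Then $R(H_a,H_b)(x)=\kappa(k(x-a),k(x-b))$, where $\kappa$ is symmetric and, for $\alpha\le\beta$,
$$\kappa(\alpha,\beta)=\Phi(\alpha)(1-\Phi(\beta))+(\Phi-\Psi)(\alpha)\,(\Phi-\Psi)(\beta)-\int\chi(s)\phi(\alpha-s)\phi(\beta-s)\,ds .$$
On this half-plane, $\kappa$ and its gradient decay faster than any power. For the first term this holds because $\max(|\alpha|,|\beta|)=\max(-\alpha,\beta)$. The other two terms are Schwartz functions.

By (1), $\kappa(\alpha,\alpha)=0$. We use the mean value theorem when $|\alpha-\beta|\le1$, and the decay otherwise, to get
$$|\kappa(\alpha,\beta)|\lesssim|\alpha-\beta|\,(1+|\alpha-\beta|)^{-4}(1+|\alpha|)^{-2}. \tag{2}$$

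For fixed $x$ we have $u-u(x)=\int(H_a-H_a(x))\,u_x(a)\,da$. All convolution kernels in $R$ decay rapidly, so Fubini's theorem gives
$$R(u)(x)=\iint_{\mathbb R^2}\kappa(k(x-a),k(x-b))\,u_x(a)u_x(b)\,da\,db .$$
Take absolute values inside the integral and integrate over $x\in[0,2\pi)$. By periodicity we may instead let $x$ range over $\mathbb R$ and $a$ over $[0,2\pi)$. By (2), the integral of $|\kappa|$ over $x$ is $\lesssim\rho(|a-b|)$. ∎

**Lemma 2.** *If $\nu>0$ and $u_0\in\mathcal U$ is smooth with $u_0'<1$, then $\int_0^1I(S_tu_0)\,dt\lesssim(k^{-2}+\nu)\log k$.*

*Proof.* Put $Y=x-(1+t)u$. Then $Y_t+uY_x=\nu Y_{xx}$. The maximum principle, applied to the equation for $Y_x$, gives $Y_x>0$. We also have $\int_{\mathbb T}Y_x=2\pi$ and $|u_x|\le1+Y_x$.

Insert the last bound in $I$ and expand. The terms with at most one factor $Y_x$ contribute $O(k^{-2})$, because $\int_0^\infty\rho\lesssim k^{-2}$. The region $|a-b|>2\pi$ contributes $O(k^{-4})$. By symmetry, $I\lesssim k^{-2}+J$, where
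$$J(t)=\int_0^{2\pi}\!\!\int_0^{2\pi}\rho(z)\,Y_x(x)\,Y_x(x+z)\,dz\,dx .$$

Let $X(t,\cdot)$ be the inverse of $Y(t,\cdot)$, and let $r=1/X_y>0$. Then $X(y+2\pi)=X(y)+2\pi$, and differentiating $Y(t,X)=y$ gives
$$X_t=\frac{X-y}{1+t}-\nu r_y .$$
Set $Z^\pm(y,b)=|X(y\pm b)-X(y)|$. All double integrals below are over $(y,b)\in[0,2\pi]^2$. A change of variables gives $J=\iint\rho(Z^+)$.

With $W(b)=(b+1/k)^{-1}$, define the potential
$$Q(t)=\iint W(b)\int_0^{Z^+}\!\rho(z)\,dz .$$
Since $\int_0^{2\pi}W\lesssim\log k$, we have $0\le Q\lesssim k^{-2}\log k$. We differentiate in time, and substitute $y\mapsto y-b$ in the term containing $r_y(y)$:
$$Q'=\frac1{1+t}\iint W\rho(Z^+)(Z^+-b)\;-\;\nu\sum_\pm\iint W\rho(Z^\pm)\,\partial_b[r(y\pm b)] .$$

For the first term, use $W(b)(z-b)=W(b)(z+1/k)-1$ and $(z+1/k)\rho(z)\le k^{-2}$. For $t\le1$, this term is at most $-J/2+Ck^{-2}\log k$.

For the second term, note that $\partial_bZ^\pm=1/r(y\pm b)$ and $\rho(0)=0$. Integration by parts gives
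$$-\int_0^{2\pi}W\rho(Z^\pm)\,\partial_b[r(y\pm b)]\,db=-W(2\pi)\rho(2\pi)r(y)+\int_0^{2\pi}\Big(W'\rho(Z^\pm)\,r(y\pm b)+W\rho'(Z^\pm)\Big)db .$$
Since $W'<0$ and $\rho'\le1$, this is at most $\int_0^{2\pi}W\lesssim\log k$.

Therefore $J/2\le-Q'+C(k^{-2}+\nu)\log k$. Integrating over $[0,1]$ finishes the proof. ∎

## B The Effect of Memory Under Truncation

*Proof of Theorem 2(a).* For $v=Gu$ with $u\in\mathcal U$, the functions $v$, $v-Lv$ and $v_x/k$ are bounded by a constant $C_0$. Let $N_*$ be $N$ with each of its three squares $s^2$ replaced by $\min(s^2,C_0^2)$. Then $N_*(Gu)=N(Gu)$. By Bernstein's inequality, $N_*$ is $O(1)$-Lipschitz in $L^1$ on trigonometric polynomials of degree at most $2k$.

Let $V$ be the de la Vallée Poussin multiplier. It equals $1$ for $|n|\le k$, vanishes for $|n|\ge2k$, and has $L^1$ norm at most $3$.

The predictor takes the discrete Fourier transform of $\tilde y_{i-1}$ and keeps the modes $|n|<k$. This gives a polynomial $z(0)$, and Parseval's identity shows that $\mathbb E\|z(0)-Gu(t_{i-1})\|_{L^1}\lesssim\sigma$. The predictor then solves
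$$z_t+\tfrac12\partial_xVN_*(z)=\nu z_{xx}$$
for time $1/k$ and returns the grid values. This is an ODE on polynomials of degree at most $2k$, and its nonlinear term is $O(k)$-Lipschitz in $L^1$.

Since $VG=G$, the function $Gu$ solves the same equation with the added source $-\frac12\partial_xVR(u)$. The heat semigroup contracts $L^1$, so Duhamel's formula and Gronwall's inequality give
$$\mathbb E\|z(1/k)-Gu(t_i)\|_{L^1}\lesssim\sigma+k\int_{t_{i-1}}^{t_i}\|R(u(t))\|_{L^1}\,dt .$$
Any polynomial $p$ of degree at most $2k$ satisfies $h\sum_j|p(x_j)|\le\|p\|_{L^1}+h\|p'\|_{L^1}\lesssim\|p\|_{L^1}$. Averaging over $i$ and applying Theorem 1 gives the claim. ∎

*Proof of Theorem 2(b).* We let a shock run through $k$ clusters of small waves. Each cluster has two possible arrangements, which are almost indistinguishable until the shock has absorbed half of it.

Let $m$ be the least multiple of $4$ with $m\ge(A+3)\log_2k$, and let $\Lambda_0,\Lambda_1$ be the sets in Lemma 4. For a small absolute constant $\epsilon>0$, put
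$$\ell=\epsilon/k,\qquad w=\epsilon\ell/m^2,\qquad c_i=\pi+t_i/2 .$$
Draw independent fair bits $b_1,\dots,b_k$. Take the data of Lemma 3 with $a=1$, $x_*=\pi$ and $\Pi=\bigcup_{i=1}^k(c_i+\ell\Lambda_{b_i})$. By Lemma 4(i), for small $\epsilon$ the points of $\Pi$ are more than $2w$ away from each other and from every $c_i$.

Finally, apply a uniformly random translation. It changes only the phases of the Fourier coefficients below, so we condition on it and omit it.

Fix $i$ and all bits except $b_i$. Let $\Delta(t)$ be the difference of the two resulting solutions. At each time $t_j$, both shocks lie in $[c_j,c_j+w]$.

*Earlier frames.* For $j<i$, the shock has not reached cluster $i$, so its position does not depend on $b_i$. Hence $\Delta(t_j)$ is the difference of the two complete clusters. Lemma 4(ii), with $\zeta=n\ell$, gives $|\hat\Delta(t_j,n)|\le2^{-m}$ for $|n|\le k$.

The two clean histories have at most $2k^2$ entries, each differing by $O(k2^{-m})$. Their Euclidean distance is thus $O(k^22^{-m})=O(\sigma/k)$. The total variation distance between two Gaussians with covariance $\sigma^2I$ is at most the distance between their means divided by $\sigma$. For the noisy histories it is therefore at most $1/2$.

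*Frame $i$.* Both shocks have absorbed the earlier clusters and exactly the left $m/2$ teeth of cluster $i$. Their positions again agree, so $\Delta(t_i)$ is the difference of the two right halves.

For $|n|\le k$, a tooth satisfies $|\int\theta_te^{-\mathrm inx}dx|\ge\frac12w^2\cos(2kw)$. By Lemma 4(iii),
$$|\hat\Delta(t_i,n)|\gtrsim w^2\,n\ell/m\gtrsim k^{-2}m^{-5}\qquad\text{for }k/4\le n\le k/2 .$$
The $n$-th discrete Fourier coefficient of the difference of the frames is $g(n/k)\hat\Delta(t_i,n)$. So the two targets are at distance $D\gtrsim k^{-2}m^{-5}$ in $|\cdot|$. By Parseval's identity, their root mean squared distance is $\gtrsim k^{-3/2}m^{-5}$.

The two laws of the history overlap in mass at least $1/2$. By the triangle inequality, the two expected errors of any predictor at step $i$ sum to at least $D/2$. Averaging over the other bits, the translation and $i$ proves the claim. ∎

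**Lemma 3 (A shock absorbing teeth).** *Let $\nu=0$, $a\in[\frac12,1]$, $x_*\in[\pi,\pi+1]$ and $0<w\le\frac18$. Let $\Pi\subset(x_*,x_*+1)$ be a set of points at least $2w$ apart. Define a tooth of mass $w^2/2$, and a row of teeth, by*
$$\theta_t(x)=\frac{x}{1+t}\,\mathbf 1_{[0,\,w\sqrt{1+t})}(x),\qquad\beta_t=\sum_{p\in\Pi}\theta_t(\cdot-p).$$
*For $0\le t\le1$, let $s(t)$ be the unique root of*
$$a\,(s-x_*-at/2)=\int_{-\infty}^s\beta_t .$$
*Then $0\le s(t)-x_*-at/2\le w$. The periodic function equal to $\min(x/(1+t),a)$ on $[0,s(t))$ and to $\beta_t$ on $[s(t),2\pi)$ is an entropy solution with data in $\mathcal U$.*

*Proof.* The teeth have disjoint supports, so $\beta_t\le w<a$ and the root is unique. There are at most $1/w$ teeth, with total mass at most $w/2$. This gives the bounds on $s(t)$. At $t=0$ the function takes values in $[0,1]$, has slope at most $1$, and jumps only downward, so it lies in $\mathcal U$.

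On $\mathbb R$, both $\min(x_+/(1+t),a)$ and $\beta_t$ are entropy solutions. For $\beta_t$, each jump is downward and moves at half its left value, as the Rankine–Hugoniot condition requires. Let $U^1$ and $U^2$ be their primitives evolving as in (F2), normalized by $U^1(0,x_*)=U^2(0,x_*)=0$. Then $U^2=\int_{-\infty}^x\beta_t$, and $U^1=a(x-x_*-at/2)$ for $x\ge2$.

For $x\le2$ we have $U^1<0=U^2$. For $x\ge2$, the difference $U^1-U^2$ is strictly increasing and vanishes at $s(t)$. By (F2), $\partial_x\min(U^1,U^2)$ is an entropy solution, and it has the stated form. Its support stays in $[0,6]$, so its periodization is an entropy solution on $\mathbb T$. ∎

**Lemma 4 (Two matching clusters).** *Let $m$ be a positive multiple of $4$, and let $T_m$ be the Chebyshev polynomial. Let $\Lambda_0$ and $\Lambda_1$ be the sets of roots of $T_m=-\frac12$ and $T_m=\frac12$. The following hold with absolute constants.*

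*(i) Each set has $m/2$ points in $(-1,0)$ and $m/2$ points in $(0,1)$. They are at distance $\gtrsim m^{-2}$ from each other and from $0$.*

*(ii) For real $|\zeta|\le\frac12$, we have $\big|\sum_{z\in\Lambda_0}e^{-\mathrm i\zeta z}-\sum_{z\in\Lambda_1}e^{-\mathrm i\zeta z}\big|\le2^{-m}$.*

*(iii) If both sums are restricted to $z>0$, their difference has modulus $\gtrsim|\zeta|/m$ whenever $|\zeta|$ is below an absolute constant.*

*Proof.* We have $T_m(\sin\vartheta)=\cos m\vartheta$. So $\Lambda_b$ consists of the points $\pm\sin(\vartheta_l\pm\gamma_b)$, with independent signs, where
$$\vartheta_l=\frac{(2l-1)\pi}m\quad(1\le l\le m/4),\qquad\gamma_0=\frac\pi{3m},\qquad\gamma_1=\frac{2\pi}{3m}.$$
For each $b$, the angles $\vartheta_l\pm\gamma_b$ lie in $(0,\pi/2)$, at distance at least $\pi/3m$ from each other and from the endpoints. Between them the derivative of the sine is $\gtrsim1/m$. This proves (i).

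The polynomials $T_m\pm\frac12$ differ only in their constant terms. By Newton's identities, their roots have equal power sums of every order below $m$. Taylor's theorem bounds the difference in (ii) by $2m|\zeta|^m/m!\le2^{-m}$.

For (iii), write $e^{-\mathrm i\zeta\sin\vartheta}=1-\mathrm i\zeta\sin\vartheta+E(\vartheta)$, where $|E''|\le2\zeta^2$. The constant terms cancel. The linear terms contribute
$$-2\mathrm i\zeta\,(\cos\gamma_0-\cos\gamma_1)\sum_l\sin\vartheta_l ,$$
which has modulus $\asymp|\zeta|/m$. Finally, $E(\vartheta_l+\gamma_b)+E(\vartheta_l-\gamma_b)=2E(\vartheta_l)+O(\zeta^2/m^2)$, so $E$ contributes $O(\zeta^2/m)$ in total. ∎

## C The Effect of Memory Under Point Sampling

*Proof of Theorem 3.*

*Upper bounds.* Fix $0<\delta\le h$ and let $I_j=[x_j,x_j+\delta)$. The predictor maintains a function $v_i$ on $\mathbb T$, starting with $v_0=\tilde y_{0,j}$ on $[x_j,x_{j+1})$. At step $i$, it outputs the averages of $S_{1/k}v_{i-1}$ over the intervals $I_j$. It then overwrites this function by $\tilde y_{i,j}$ on each $I_j$ to obtain $v_i$.

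Translation invariance and the bound on total variation give $\mathbb E|u(t,x+z)-u(t,x)|\le2|z|$. Therefore
$$\mathbb E\sum_j\int_{I_j}|u(t_i)-y_{i,j}|\le f\delta^2 .$$

Let $e_i=\mathbb E\|v_i-u(t_i)\|_{L^1}$ and $B_i=\mathbb E\sum_j\int_{I_j}|S_{1/k}v_{i-1}-u(t_i)|$. The preceding bound with $\delta=h$ gives $e_0\le fh(h+\sigma)$. The $L^1$ contraction and the triangle inequality give
$$e_i\le e_{i-1}-B_i+f\delta(\delta+\sigma),\qquad f\delta\,\mathbb E|\hat y_i-y_i|\le B_i+f\delta^2 .$$
Summing over $K$ steps,
$$\frac1K\sum_{i=1}^K\mathbb E|\hat y_i-y_i|\le\frac{h(h+\sigma)}{K\delta}+2\delta+\sigma .$$

With $K=k$ and $\delta=h/\sqrt k$, this is $O(k^{-3/2})$. For a Markovian predictor, take $K=1$ and $\delta=h$, and restart at every frame. This is allowed because the law of $u(t_{i-1})$ is again translation-invariant on $\mathcal U$. The error is $O(k^{-1})$.

*Setup for the lower bounds.* Let $q\ge32$ be a power of two, and now put $\delta=h/q$. Choose an odd integer $p\in[q/4\pi,\,q/2\pi]$ and set $a=2\pi p/q\in[\frac12,1]$. A shock of speed $a/2$ then advances by $p\delta$ per frame.

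We apply a uniformly random translation to the data, and condition on the translation and on the noise. In the coordinates of Lemma 3 the grid is $\pi+\eta+h\mathbb Z$, with $\eta$ uniform on $[-h/2,h/2)$. The interval $J_n=[\pi+n\delta,\pi+(n+1)\delta)$ contains a grid point exactly when $n$ lies in one particular residue class modulo $q$.

*Markovian lower bound.* Take $q=32$ and no teeth. Let $x_*=\pi+l\delta$, with $l$ uniform on $\{0,\dots,q\}$. At frame $i$, the solutions with parameters $l$ and $l+1$ differ by $a$ on $J_{l+ip}$ and agree elsewhere.

For some $l<q$, this interval contains a grid point. Then $J_{l+(i-1)p}$ contains none, because $p$ is odd. These two solutions give the predictor the same input, while their targets differ by $a$ in one entry. The expected error at every step is thus at least $a/(f(q+1))\gtrsim k^{-1}$.

*Lower bound with memory.* Take $16\sqrt k\le q<32\sqrt k$, $x_*=\pi$ and $w=2\pi/(q\sqrt k)$. Then $w\le h/8$, and $p$ teeth have total mass $pw^2/2=a\delta$.

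Draw independent fair bits $b_l$ for $0\le l<\lfloor k/3q\rfloor$. If $b_l=1$, place teeth at
$$\pi+(j+\tfrac14)h,\qquad(3l+1)p\le j<(3l+2)p .$$
These points lie in $(\pi,\pi+\frac12)$, so Lemma 3 applies. With probability $1/2$ we have $|\eta|<h/4$. On this event no tooth ever covers a grid point, and the frames depend on the bits only through $s(t_i)\in\pi+ip\delta+[0,h/8]$.

Fix all bits except $b_l$. For $i\le3lq$, the shock has not reached the $l$-th group of teeth, so the frames do not depend on $b_l$. For $(3l+2)q<i\le(3l+3)q$, it has passed this group and has not reached the next one. Hence
$$s(t_i)=\pi+(ip+b_0+\dots+b_l)\,\delta .$$
Over these $q$ steps, $ip$ takes every residue modulo $q$. At one of them, a grid point lies between the two possible positions of the shock.

So the two sequences of frames first differ at some step in $(3lq,3(l+1)q]$. At that step they differ by $a$ in one entry, and the predictor has seen identical histories. Its expected total error over this block of steps is at least $a/2f$. Summing over the blocks,
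$$\mathcal E^{\rm memory}\ge\frac12\cdot\frac1k\Big\lfloor\frac k{3q}\Big\rfloor\frac a{2f}\gtrsim k^{-3/2}.$$
For the root mean squared error, $a/f$ becomes $a/\sqrt f$ in both lower bounds. ∎

## D Markovian Rollouts

We use the Carathéodory–Fejér theorem (Grenander & Szegő, 1958, Chapter 4). It states that a singular positive semidefinite Toeplitz matrix of size $k+1$ equals the moment matrix $(\hat\mu(i-j))_{0\le i,j\le k}$ of a unique measure $\mu\ge0$ on $\mathbb T$, and that this measure is supported on at most $k$ points.

*Proof of Theorem 4.* Let $y$ be a real trigonometric polynomial of degree at most $k$. The matrix $T=(\widehat{y_x}(i-j))_{0\le i,j\le k}$ is Hermitian with zero trace, so its largest eigenvalue $\lambda$ is nonnegative. Let $\mu$ be the measure with moment matrix $\lambda I-T$. Since $\hat\mu(0)=\lambda$, we can define $\mathcal Cy\in\mathcal S_k$ to have derivative $\lambda-\mu$ and the same mean as $y$. Then $P_k\mathcal Cy=y$.

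Now suppose that $P_ku=y$ and $u_x=\lambda'-\mu'$ for a constant $\lambda'$ and some $\mu'\ge0$. The matrix $\lambda'I-T$ is the moment matrix of $\mu'$ and is therefore positive semidefinite. Hence
$$\lambda\le\lambda'. \tag{3}$$
If $u\in\mathcal S_k$, this matrix has rank at most $k$. Then $\lambda'=\lambda$ and $\mu'=\mu$, which proves bijectivity.

The eigenvalue $\lambda$ depends continuously on $y$. By weak compactness and uniqueness, so does $\mu$ in the weak topology. Thus $\mathcal C$ is continuous into $L^1$, and $F_t$ is continuous by (F1).

Next we show that $S_t$ preserves $\mathcal S_k$. Let $v\in\mathcal S_k$ have slope $\lambda>0$, since otherwise $v$ is constant. If $U$ is a primitive of $v$, then $U-\lambda x^2/2$ is concave and piecewise affine. So
$$U(x)=\min_l\big\{\tfrac\lambda2(x-z_l)^2+c_l\big\},$$
where the centers $z_l$ fall into at most $k$ classes modulo $2\pi$. By (F2), the evolution only replaces $\lambda$ by $\lambda_t=\lambda/(1+\lambda t)$. Hence $S_tv=\lambda_t(x-z(x))$, where $z$ is nondecreasing, takes values among the centers, and satisfies $z(x+2\pi)=z(x)+2\pi$. It has at most $k$ jumps per period, so $S_tv\in\mathcal S_k$. It follows that $\mathcal CF_t=S_t\mathcal C$, and therefore $F_sF_t=F_{s+t}$.

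Finally, let $u_0\in\mathcal U$ and $v_0=\mathcal CP_ku_0$. By (3) with $\lambda'=1$, we have $v_0\in\mathcal U$. Since $G(v_0-u_0)=0$ and $v_0-u_0$ has total variation at most $8\pi$,
$$\|S_tv_0-S_tu_0\|_{L^1}\le\|(I-G)(v_0-u_0)\|_{L^1}\le\frac{8\pi}k\int_{\mathbb R}|x\phi(x)|\,dx .$$
This proves (a).

For (b), the Markovian rollout from $P_ku_0$ is exactly the truncated trajectory of $v_0$. The data $u_0$ and $v_0$ both lie in $\mathcal U$ and give $\Gamma$ the same input. By the triangle inequality, the distance between their truncated trajectories is at most the sum of the errors of $\Gamma$ on $u_0$ and on $v_0$. ∎
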